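# A short analysis of selective sampling for cost-sensitive multiclass prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal (2013) bounded the regret and label complexity of a selective sampler for cost-sensitive multiclass prediction under a generalized linear model. We give a short proof of both of his main theorems, for the same algorithm and query rules. The proof tracks how far the true weight matrix is from minimizing the learner's objective, and the only probabilistic facts it uses are Hoeffding's lemma and Ville's inequality. The bounds hold for all horizons at once, and a smaller query threshold reduces the factor $d^2K$ in the label complexity to $d^2$. We also restore a regularization term omitted from the original regret bound, and show that it is necessary.

## 1. Introduction

A selective sampler predicts a label for each instance in a stream, and sees the true label only when it asks for it. For binary labels with a linear model, Cesa-Bianchi et al. (2009) query when a confidence width is large (the BBQ rule). Dekel et al. (2012) query when the width exceeds the estimated margin (the DGS rule). Agarwal (2013) extended both rules to $K$ classes, general costs and generalized linear models. His Theorems 1 and 2 give regret $\widetilde O(\epsilon T_\epsilon+\psi d/\epsilon)$, with $\widetilde O(\psi d^2K/\epsilon^2)$ queries for the first rule and $T_\epsilon$ more for the second. Here $d$ is the dimension, $T_\epsilon$ counts the rounds with margin at most $\epsilon$, and $\psi$ depends on the costs and the link function.

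That analysis needs two estimates and proves them separately. The first is a confidence ellipsoid, obtained from a self-normalized inequality for vector martingales (Filippi et al., 2010) and union bounds over classes and rounds. The second bounds the total squared error on queried rounds, using Freedman's inequality and a regret analysis with a fictitious sequence of iterates. We obtain both from one scalar supermartingale, verified by completing a square, and none of those tools is needed. The two query rules then share one regret argument and one counting argument.

We know of no other proof for this algorithm. The closest later result is by Sekhari et al. (2023), who treat general function classes with a different algorithm. Their analysis takes an online regression guarantee and an eluder dimension bound as inputs, and both must be supplied separately for a linear class. Confidence sets have also been derived from regret bounds by Abbasi-Yadkori et al. (2012), by Gentile & Orabona (2014) and Jun et al. (2017) for Newton-type updates, and by Emmenegger et al. (2023) and Clerico et al. (2025) through likelihood ratios and Ville's inequality. Our argument is in the same spirit, but has no separate regret theorem or conversion step, and the loss need not be a log-likelihood.

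The ingredients are not new. Dekel et al. (2012) already derive both estimates from one inequality for binary least squares. Our one-step identity underlies the strong follow-the-regularized-leader lemma (McMahan, 2017; Orabona, 2019). The log-determinant potential is classical (see Hazan et al., 2007). Centering the costs and splitting the regret at $\epsilon$ follow Agarwal (2013) and his binary predecessors. Our contribution is to combine these ideas into a single potential that carries the whole multiclass analysis.

Section 2 describes the setting, Section 3 states the results, and Section 4 contains the complete proof. Appendix A is used only for comparison with the original bounds. We take the assumptions, rules and explicit bounds of Agarwal (2013) in the form used in his supplementary material, and all our comparisons are with that text.

## 2. Setup and assumptions

### 2.1. Model

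Let $K\ge2$, and identify the labels with the standard basis vectors of $\mathbb R^K$. Instances lie in $\mathcal X\subseteq\mathbb R^d$ and weight matrices in a closed convex set $\mathcal W\subseteq\mathbb R^{K\times d}$. The function $\Phi$ is differentiable near $\mathcal U=\{Wx:W\in\mathcal W,\ x\in\mathcal X\}$, and $\nabla\Phi$ maps $\mathcal U$ to probability vectors.

The instance $x_t$ may depend arbitrarily on the past. Let $\mathcal F_t$ be the history up to and including $x_t$, before the label $y_t$ is drawn. For an unknown $W^*\in\mathcal W$,
$$\mathbb E[y_t\mid\mathcal F_t]=p_t^*:=\nabla\Phi(W^*x_t).$$
Unmarked norms are Euclidean, and $\gamma_\ell,\gamma_u>0$.

**Assumption 1.** $\Phi(a)\ge\Phi(b)+\langle\nabla\Phi(b),a-b\rangle+\frac{\gamma_\ell}2\|a-b\|^2$ for all $a,b\in\mathcal U$.

**Assumption 2.** $\|\nabla\Phi(a)-\nabla\Phi(b)\|\le\gamma_u\|a-b\|$ for all $a,b\in\mathcal U$.

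**Assumption 3.** $\|x\|\le R$ on $\mathcal X$, and $\|W^*\|_F\le B$.

Predicting $i$ when the label is $j$ costs $C(j,i)$. With $\bar C_i=\frac1K\sum_jC(j,i)$, put
$$\sigma^2=\max_i\sum_j\big(C(j,i)-\bar C_i\big)^2,\qquad \psi=\frac{\sigma^2\gamma_u^2}{\gamma_\ell^2}.$$
We assume $\sigma>0$, since otherwise the costs do not depend on the label.

### 2.2. Algorithm and query rules

Fix $\gamma>0$. Let $Z_t\in\{0,1\}$ indicate a query on round $t$, and let $\ell_t(W)=\Phi(Wx_t)-\langle y_t,Wx_t\rangle$. The algorithm computes
$$J_t(W)=\gamma\|W\|_F^2+\sum_{s<t}Z_s\ell_s(W),\qquad W_t=\arg\min_{W\in\mathcal W}J_t(W),\qquad p_t=\nabla\Phi(W_tx_t),$$
$$M_t=\frac{\gamma}{\gamma_\ell}I+\sum_{s<t}Z_sx_sx_s^\top,\qquad r_t=x_t^\top M_t^{-1}x_t.$$
The proofs in Section 4 apply equally to the regularizer $\frac\gamma2\|W\|_F^2$.

With $C_{\max}$ the largest cost, the estimated and true scores are
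$$S_t(i)=C_{\max}-\sum_jp_{t,j}C(j,i),\qquad S_t^*(i)=C_{\max}-\sum_jp^*_{t,j}C(j,i).$$
The algorithm predicts a maximizer $\hat y_t$ of $S_t$, while the Bayes prediction $y_t^*$ maximizes $S_t^*$. The margins $\hat\Delta_t$ and $\Delta_t$ are the differences between the two largest entries of $S_t$ and of $S_t^*$, respectively.

Given a threshold $\theta_t\ge0$, define the width $w_t=\sigma\gamma_u\theta_t\sqrt{r_t}$. The two query rules are
$$\mathrm{BBQ}_\epsilon:\quad Z_t=\mathbb 1\{2w_t\ge\epsilon\},\qquad\qquad \mathrm{DGS}:\quad Z_t=\mathbb 1\{2w_t\ge\hat\Delta_t\}.$$

The conditional expected excess cost on round $t$ is $\rho_t=S_t^*(y_t^*)-S_t^*(\hat y_t)$. We write
$$R_T=\sum_{t\le T}\rho_t,\qquad N_T=\sum_{t\le T}Z_t,\qquad T_\epsilon=\#\{t\le T:\Delta_t\le\epsilon\}.$$

## 3. Main results and their consequences

Let $\lambda=\gamma_\ell R^2/\gamma$. The bounds involve
$$L_t:=\sum_{s<t}Z_s\log(1+r_s)=\log\frac{\det M_t}{\det M_1}\le d\log\Big(1+\frac{\lambda(t-1)}d\Big).\tag{1}$$
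The equality follows from $\det(M+xx^\top)=(1+x^\top M^{-1}x)\det M$. The inequality is AM–GM for the eigenvalues of $(\gamma_\ell/\gamma)M_t$, whose trace is at most $d+\lambda(t-1)$.

Fix $\delta\in(0,1)$ and set
$$\beta_t=\gamma\gamma_\ell B^2+L_t+\mathbb 1\{t>1\}\log(1/\delta).$$
We call the thresholds *admissible* if $\theta_t$ is $\mathcal F_t$-measurable, nondecreasing in $t$, and at least $\sqrt{2\beta_t}/\gamma_\ell$.

**Theorem 1 (BBQ rule).** *Let Assumptions 1–3 hold, and run the $\mathrm{BBQ}_\epsilon$ rule with $\epsilon>0$ and admissible thresholds. With probability at least $1-\delta$, for all $T\ge1$,*
$$R_T\le\epsilon T_\epsilon+\frac{16\psi\beta_{T+1}}{\epsilon},\qquad N_T\le\Big(1+\frac{4\sigma^2\gamma_u^2\theta_T^2}{\epsilon^2}\Big)L_{T+1}.$$

**Theorem 2 (DGS rule).** *Let Assumptions 1–3 hold, and run the DGS rule with admissible thresholds. With probability at least $1-\delta$, for all $T\ge1$ and all $\epsilon>0$,*
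$$R_T\le\epsilon T_\epsilon+\frac{16\psi\beta_{T+1}}{\epsilon},\qquad N_T\le T_\epsilon+\Big(1+\frac{16\sigma^2\gamma_u^2\theta_T^2}{\epsilon^2}\Big)L_{T+1}.$$

Let $\widetilde O$ hide logarithms and the scale constants $\lambda$ and $\gamma\gamma_\ell B^2$. Both regret bounds are then $\epsilon T_\epsilon+\widetilde O(\psi d/\epsilon)$. Agarwal's thresholds are admissible, and with them the query bounds are $\widetilde O(\psi d^2K/\epsilon^2)$ and $T_\epsilon+\widetilde O(\psi d^2K/\epsilon^2)$ (Appendix A.1). These are his two theorems. The learner can also compute the smallest admissible threshold $\sqrt{2\beta_t}/\gamma_\ell$, which replaces $d^2K$ by $d^2$.

Our explicit regret bound differs from his in containing the term $\gamma\gamma_\ell B^2$. Appendix A.2 shows that the bound is false without it. That appendix also treats the case where only the rows of $W^*$ are bounded.

## 4. Proofs of main results

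The argument has three steps. Proposition 1 controls the prediction errors for any query rule. Lemma 1 relates the error on one round to the regret and the margins on that round. The theorems follow by summing over rounds. We use two textbook facts.

* **Hoeffding's lemma** (Hoeffding, 1963). If $X$ takes values in an interval of length $h$, then $\mathbb E e^{X-\mathbb EX}\le e^{h^2/8}$.
* **Ville's inequality** (Ville, 1939). If $(X_t)_{t\ge1}$ is a nonnegative supermartingale with $X_1=1$, then $\mathbb P(\exists t:X_t\ge1/\delta)\le\delta$.

### 4.1. Convergence of the predictions

Write $u_t=\gamma_\ell(W_t-W^*)x_t$ for the scaled prediction error.

**Proposition 1.** *Let Assumptions 1 and 3 hold, and let each $Z_t$ be $\mathcal F_t$-measurable. With probability at least $1-\delta$, for all $t\ge1$,*
$$\|u_t\|^2\le2r_t\beta_t\qquad\text{and}\qquad\sum_{s<t}Z_s\|u_s\|^2\le4\beta_t.$$

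*Proof.* Define the optimality gap $G_t(W)=\gamma_\ell\big(J_t(W)-J_t(W_t)\big)\ge0$ for $W\in\mathcal W$. With $V=W-W_t$, Assumption 1 gives
$$J_t(W)-J_t(W_t)\ge\langle\nabla J_t(W_t),V\rangle+\tfrac{\gamma_\ell}2\operatorname{tr}(VM_tV^\top).$$
The inner product is nonnegative because $W_t$ minimizes $J_t$ over a convex set. Cauchy–Schwarz on each row gives $\|Vx_t\|^2\le r_t\operatorname{tr}(VM_tV^\top)$. Hence
$$\|\gamma_\ell(W-W_t)x_t\|^2\le2r_t\,G_t(W)\qquad\text{for all }W\in\mathcal W.\tag{2}$$

We show that $e^{P_t}$ is a supermartingale, where
$$P_t=G_t(W^*)+\frac14\sum_{s<t}Z_s\|u_s\|^2-L_t.$$
Suppose that $Z_t=1$ and $x_t\ne0$, and put $v=\gamma_\ell(W_{t+1}-W_t)x_t$. Since $J_{t+1}=J_t+\ell_t$,
$$\begin{aligned}
G_t(W^*)-G_{t+1}(W^*)&=G_t(W_{t+1})+\gamma_\ell\big[\ell_t(W_{t+1})-\ell_t(W_t)\big]+\gamma_\ell\big[\ell_t(W_t)-\ell_t(W^*)\big]\\
&\ge\frac{\|v\|^2}{2r_t}+\Big[\langle p_t-y_t,v\rangle+\frac{\|v\|^2}2\Big]+\Big[\langle p_t^*-y_t,u_t\rangle+\frac{\|u_t\|^2}2\Big]\\
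&\ge-\frac{r_t}{1+r_t}\cdot\frac{\|p_t-y_t\|^2}2+\langle p_t^*-y_t,u_t\rangle+\frac{\|u_t\|^2}2.
\end{aligned}$$
The second line applies (2) to the first term and Assumption 1 to each bracket. The third line minimizes over $v$.

Both $p_t$ and $y_t$ are probability vectors, so $\|p_t-y_t\|^2\le2$. Using also $r/(1+r)\le\log(1+r)$, we obtain
$$P_{t+1}-P_t\le Z_t\Big(\langle y_t-p_t^*,u_t\rangle-\tfrac14\|u_t\|^2\Big).\tag{3}$$
If $Z_t=0$ or $x_t=0$, both sides vanish, so (3) holds on every round.

Given $\mathcal F_t$, the quantities $P_t$, $Z_t$ and $u_t$ are fixed. The variable $\langle y_t,u_t\rangle$ is a random coordinate of $u_t$ with mean $\langle p_t^*,u_t\rangle$, and any two coordinates differ by at most $\sqrt2\|u_t\|$. Hoeffding's lemma and (3) therefore give $\mathbb E[e^{P_{t+1}-P_t}\mid\mathcal F_t]\le1$.

By Ville's inequality, with probability at least $1-\delta$ we have $P_t\le P_1+\log(1/\delta)$ for all $t>1$. Since $P_1=G_1(W^*)\le\gamma\gamma_\ell B^2$, on this event
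$$G_t(W^*)+\frac14\sum_{s<t}Z_s\|u_s\|^2\le\beta_t\qquad\text{for all }t\ge1.$$
Both terms on the left are nonnegative, so each is at most $\beta_t$. This proves the second claim, and (2) with $W=W^*$ proves the first. □

### 4.2. Regret and margins on one round

Let $e_t=\max_i|S_t(i)-S_t^*(i)|$ be the largest error in a score.

**Lemma 1.** *Under Assumption 2, on every round:*

*(a) $e_t\le\sqrt\psi\,\|u_t\|$;*

*(b) $\Delta_t\le\hat\Delta_t+2e_t$;*

*(c) if $\rho_t>0$, then $\Delta_t\le\rho_t$ and $\rho_t+\hat\Delta_t\le2e_t$.*

*Proof.* (a) The entries of $p_t-p_t^*$ sum to zero, so
$$S_t(i)-S_t^*(i)=\sum_j(p_{t,j}-p_{t,j}^*)\big(\bar C_i-C(j,i)\big).$$
Cauchy–Schwarz and Assumption 2 bound its absolute value by $\sigma\gamma_u\|u_t\|/\gamma_\ell$.

(b) Changing each entry of a vector by at most $e_t$ changes its largest and second largest values by at most $e_t$ each.

(c) Here $\hat y_t\ne y_t^*$, so $\Delta_t\le\rho_t$ and $\hat\Delta_t\le S_t(\hat y_t)-S_t(y_t^*)$. Therefore
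$$\rho_t+\hat\Delta_t\le\big[S_t^*(y_t^*)-S_t(y_t^*)\big]+\big[S_t(\hat y_t)-S_t^*(\hat y_t)\big]\le2e_t.\qquad\square$$

### 4.3. Proofs of Theorems 1 and 2

We work on the event of Proposition 1. For the DGS rule this event does not involve $\epsilon$, so the argument covers all $\epsilon>0$ at once. Lemma 1(a) and admissibility give
$$e_t\le w_t\quad\text{for all }t,\qquad\qquad\sum_{t\le T}Z_te_t^2\le4\psi\beta_{T+1}.\tag{4}$$

**Regret.** By Lemma 1(c), a round with $0<\rho_t\le\epsilon$ has $\Delta_t\le\epsilon$. These rounds contribute at most $\epsilon T_\epsilon$.

If $\rho_t>\epsilon$, then Lemma 1(c) gives $2w_t\ge2e_t>\epsilon+\hat\Delta_t$, so either rule queries. On such a round $\rho_t\le\rho_t^2/\epsilon\le4Z_te_t^2/\epsilon$. By (4), these rounds contribute at most $16\psi\beta_{T+1}/\epsilon$.

**Queries.** For $\tau>0$, put $q=\tau^2/(\sigma\gamma_u\theta_T)^2$. (If $\theta_T=0$, no round $t\le T$ has $w_t\ge\tau$, and (5) below is trivial.) A queried round $t\le T$ with $w_t\ge\tau$ has $r_t\ge q$, so it adds at least $\log(1+q)\ge q/(1+q)$ to $L_{T+1}$. Thus
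$$\#\{t\le T:Z_t=1,\ w_t\ge\tau\}\le\Big(1+\frac{\sigma^2\gamma_u^2\theta_T^2}{\tau^2}\Big)L_{T+1}.\tag{5}$$

Under $\mathrm{BBQ}_\epsilon$, every query has $w_t\ge\epsilon/2$. Taking $\tau=\epsilon/2$ proves Theorem 1.

Under DGS, every query has $\Delta_t\le\hat\Delta_t+2e_t\le4w_t$ by Lemma 1(b) and (4). It is therefore either counted in $T_\epsilon$ or has $w_t\ge\epsilon/4$. Taking $\tau=\epsilon/4$ proves Theorem 2. □

## Appendix A. Auxiliary results for the comparison

### A.1. The original thresholds and constants

For $\delta<1/e$, the confidence radius in Proposition 1 of Agarwal (2013) is
$$\theta_t=\frac2{\gamma_\ell}\sqrt{\big(3+2\log(1+2\lambda)\big)\,dK\log t\,\log(dKt/\delta)}+\sqrt{\frac{2\gamma\omega^2}{\gamma_\ell}}.$$
His inequality (20) uses $\omega$ as a bound on the Frobenius norm, so we take $B=\omega$.

This sequence is nondecreasing, and $\gamma_\ell^2\theta_1^2=2\beta_1$. For $t\ge2$, let $D=dK\log t\,\log(dKt/\delta)$. Then $D$ is at least each of $d$, $d\log t$ and $\log(1/\delta)$. By (1),
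$$L_t+\log(1/\delta)\le d\log t+d\log(1+\lambda)+\log(1/\delta)\le\big(2+\log(1+\lambda)\big)D.$$
It follows that
$$\tfrac12\gamma_\ell^2\theta_t^2\ge\gamma\gamma_\ell B^2+\big(6+4\log(1+2\lambda)\big)D\ge\beta_t.$$
So these thresholds are admissible, as is any larger nondecreasing deterministic sequence. They satisfy $\gamma_\ell^2\theta_T^2=\widetilde O(dK)$.

The additive $1$ in our query bounds can be absorbed. Since $r_t\le\lambda$, the count in (5) is zero unless $q\le\lambda$, and in that case $1+1/q\le(1+\lambda)/q$. Hence $\mathrm{BBQ}_\epsilon$ satisfies
$$N_T\le\frac{4\sigma^2\gamma_u^2\theta_T^2}{\epsilon^2}\,(1+\lambda)\,d\log(1+\lambda T).$$
DGS satisfies the same bound with $16$ in place of $4$ and with $T_\epsilon$ added. For $R\le1$, a normalization used in the proof of his Lemma 5, we have $1+\lambda\le1+\gamma_\ell/\gamma$, and we recover his explicit query bounds.

In his regret bound (Lemmas 3 and 4), the terms $\psi d\log(1+\lambda T)/\epsilon$ and $\psi\log(1/\delta)/\epsilon$ have coefficients $32(1+\gamma_\ell/\gamma)$ and $448$. Ours are both $16$.

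### A.2. The regularization term

The proof of Lemma 7 in Agarwal (2013) omits the value of the regularizer at $W^*$. The following example shows that the corresponding term $\gamma\gamma_\ell B^2$ is needed in the regret bound, whatever the query rule.

Let $K\ge4$ be even, $d=\gamma=R=1$ and $\mathcal X=\{1/K\}$. Choose $b\in\{\pm1\}^K$ with $\sum_jb_j=0$ and $b_1=1$, and take
$$\mathcal W=\{\alpha b:0\le\alpha\le1\},\qquad W^*=b,\qquad\Phi(z)=\tfrac12\|z\|^2+\tfrac1K\sum_jz_j.$$
Then $\gamma_\ell=\gamma_u=1$ and $B^2=K$, and the weights $\alpha b$ give class $j$ probability $(1+\alpha b_j)/K$. Let $C(j,1)=3\cdot\mathbb 1\{b_j=-1\}$, and $C(j,i)=\mathbb 1\{j\ne i\}$ for $i\ne1$. Then $\psi=9K/4$.

Class 1 has true expected cost $0$, and every other class has true expected cost at least $1-2/K\ge1/2$. Hence $T_{1/4}=0$.

Every observed label $j$ has $b_j=1$. After $n$ queries the objective is therefore $K\alpha^2+n(\alpha^2/2-\alpha)/K$, with minimizer $\alpha=n/(n+2K^2)$. During the first $T=K^2$ rounds we have $\alpha<1/3$. The estimated cost of class 1 is then $3(1-\alpha)/2>1$, while that of any other class is at most $1$. So class 1 is never predicted, and $R_T\ge K^2/2$.

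At $\epsilon=1/4$ and fixed $\delta$, our regret bound is $O(K^2)$, which is tight. Without the regularization term it would be $O(K\log K)$, which is false.

**Row-wise bounds.** Suppose we know only that each row of $W^*$ has norm at most $\omega$. Theorems 1 and 2 apply with $B^2=K\omega^2$. Treating $\gamma\gamma_\ell\omega^2$ as a constant, the smallest thresholds give a query term $\widetilde O(\psi d(d+K)/\epsilon^2)$, which is within the original order. In the regret bound, $d$ becomes $d+\gamma\gamma_\ell K\omega^2$. The example above has $\omega=1$, so this cannot be avoided in general.

The dependence on $K$ does disappear if $0\in\mathcal W$ and $\mathcal X$ contains $d$ orthogonal vectors of length $R$, as when $\mathcal X$ is the ball. For each such vector $x$, adding Assumption 1 for the pairs $(W^*x,0)$ and $(0,W^*x)$ gives
$$\gamma_\ell\|W^*x\|^2\le\langle\nabla\Phi(W^*x)-\nabla\Phi(0),W^*x\rangle\le2\|W^*x\|_\infty\le2R\omega.$$
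Summing over the $d$ vectors yields $\gamma_\ell\|W^*\|_F^2\le2d\omega/R$. We may therefore take $\gamma\gamma_\ell B^2=2\gamma d\omega/R$. For constant $\gamma\omega/R$, the regret is again $\epsilon T_\epsilon+\widetilde O(\psi d/\epsilon)$.
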